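# Does A User React To Her Followers, Or Anticipate Them?

Claude

*Autonomous unpublished manuscript*

## Abstract

A social media user who shifts to the topics her followers have lately rewarded may be reading their feedback. She may also ignore it and know from other sources what they want. Can an analyst who sees only posts and feedback tell these two users apart? We construct a test whose false-alarm guarantee holds however the preferences drift and whatever the user knows about them. It assumes that feedback is independent given the preferences. The feedback must also be Gaussian with known variance, or binary with like probabilities that keep a known distance from 0 and 1 or are shared within known groups of followers.

When feedback on all topics is public and preferences are stationary and ergodic, there is an exact detection boundary. The test exposes every user who learns from feedback alone and earns more than a certain utility, while some such user earns exactly that utility and escapes every test. We compute the boundary for all stationary ergodic Gaussian preferences under Gaussian feedback. For independent, identically distributed AR(1) preferences and topics of equal mean utility, it equals the utility of posterior sampling. Finally, for grouped binary feedback and preferences of total variation $1\le V\le T^{2/3}$ over $T$ rounds, the worst-case boundary lies at regret $V^{3/7}T^{5/7}$, up to a logarithmic factor. This is polynomially larger than the regret $V^{1/3}T^{2/3}$ of standard algorithms.

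## 1 Introduction

Journalists, brands and ordinary people change what they post over time, and the changes often follow the likes they receive. De, Singla, Upadhyay and Gomez-Rodriguez [1] modeled this behavior as utility maximization by a user who learns her followers' preferences through point estimates or posterior samples. They asked whether observational data can show that a user relies on feedback. Their likelihood ratio test flags up to 82% of the users in their Twitter datasets.

That test assumes that preferences never change. Once they drift, the same pattern has a second explanation. A journalist who follows the news turns to an election when her readers do, so her posts track their recent likes even if she never looks at one. She *anticipates* her followers without *reacting* to them. Hidden common causes of this kind are a general obstacle to observational studies of social influence [2], and a reason to run randomized experiments instead [3]. This raises two questions:

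(i) Can reaction be established from observational data when nothing is assumed about the drift, or about what the user knows?

(ii) How well can a user learn from feedback before she is bound to be found out?

### 1.1 Overview of our Approach

A user who anticipates may know her followers' preferences, but she cannot know the noise in their feedback. A user who learns picks up some of this noise along with the signal. If she learns well enough, her posts explain the feedback better than any hidden preferences could.

Section 2 sets out three feedback models in which this argument can be made precise. With public feedback on all topics, we prove the following.

I. One test is valid against all users who ignore feedback. For stationary ergodic preferences, it exposes every user who learns from feedback alone and earns more than a level $U_\circ$. At $U_\circ$, a learner can hide from every test (Theorems 1 and 2).

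II. If no like probability is 0 or 1, then $U_\circ$ is below the optimal utility exactly when delaying the feedback is costly (Theorem 3).

III. We compute $U_\circ$ for a class of regime-switching preferences and, under Gaussian feedback, for all stationary ergodic Gaussian preferences (Theorems 4 and 5). In the symmetric AR(1) case, $U_\circ$ is the utility of posterior sampling (Corollary 7).

We then treat finite horizons and adversarial drift, with grouped binary feedback. There the worst-case boundary is at regret $V^{3/7}T^{5/7}$, up to a logarithmic factor, whether all feedback or only the user's own is visible (Theorem 8).

### 1.2 Related Work

**Hidden confounding.** The closest work in method is that of Ver Steeg and Galstyan [4], who use Bell-type inequalities to rule out static hidden traits as an explanation of contagion. We borrow the idea of separating the data from a convex set of hidden-variable models. Our hidden variables may change in every round. Related ideas include sign constraints in latent variable models [5], proxies for a confounder [6], and measurement noise as a source of randomization [7]. Papadopoulos and Psannis [8] show that drift invalidates permutation tests of influence between learning agents. To our knowledge, no earlier work determines the performance at which learning becomes detectable under unrestricted drift and outside knowledge.

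**Inference about learners.** Inverse bandit methods [9, 10, 11] assume that the agent learns from rewards, and estimate her rewards or beliefs. We test that premise. Babichenko [12] asks a different question, namely which of two agents is better informed.

**Online learning and techniques.** Theorem 8 uses the variation budget of Besbes, Gur and Zeevi [13]. Its proof uses the Beta fingerprinting identity of Steinke and Ullman [14], and combines action elimination [15] with the exponential mechanism [16]. Testing through window frequencies is standard for ergodic processes [17]. Our causality condition comes from causal optimal transport [18].

## 2 Feedback model with hidden preferences

### 2.1 Problem Setting

A user has $n$ followers and a set $\mathcal C=\{1,\dots,K\}$ of topics, with $K\ge2$. In round $t$ she posts on topic $c_t$. The followers have hidden preferences $q_t=(q_{tcv})\in\mathcal Q$ and produce feedback $Y_t=(Y_{tcv})\sim P_{q_t}$, with values in a set $\mathcal Y$. We consider three models.

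- **Bounded.** The entries of $Y_t$ are independent Bernoulli$(q_{tcv})$ variables, and $\mathcal Q=[\delta,1-\delta]^{K\times n}$ for a known $\delta>0$.
- **Grouped.** The entries are again independent Bernoulli variables. The followers form known groups of size at least two, and $\mathcal Q$ consists of all matrices in $[0,1]^{K\times n}$ whose columns agree within groups.
- **Gaussian.** Here $\mathcal Q=\mathbb R^{K\times n}$ and $P_q=N(q,I)$.

Some restriction is necessary. If all of $[0,1]^{K\times n}$ were allowed, the choice $q_t=Y_t$ would explain any binary data.

As in [1], the user's utility is linear:
$$u(c,y)=\sum_v a_vy_{cv}+a_ux_c,\qquad U_T=\frac1T\sum_{t=1}^Tu(c_t,Y_t).$$
The weights are nonnegative and sum to one, $a=(a_v)_v\neq0$, and $x_c$ is her own taste for topic $c$.

Feedback is *public* if the user and the analyst see all of $Y_t$, including the reactions to other people's stories. It is *private* if they see only row $c_t$. The *record* is the sequence of posts and visible feedback from round 1 on. Feedback is public except where Section 4.4 says otherwise.

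### 2.2 Anticipators and Learners

An *anticipator* is any joint law of posts, preferences and feedback with the following property: given the entire sequences $(c_t)$ and $(q_t)$, the $Y_t$ are independent with laws $P_{q_t}$. The joint law of posts and preferences is unrestricted. The user may know all future preferences, and her posts may change them.

A law of the record is *explainable* if some anticipator produces it. We call that anticipator's preference sequence an *explanation*. A test has *level* $\alpha$ if it rejects every explainable law with probability at most $\alpha$.

A *learner* faces preferences that do not depend on her posts. She chooses $c_t$ as a function of the feedback visible before round $t$ and of a random seed $\omega$, which is independent of preferences and feedback. The function may vary with $t$.

## 3 Testing framework

Write $Z_t=(c_t,Y_t)$ and $\mathcal Z=\mathcal C\times\mathcal Y$. Let $C_0(\mathcal Z^m)$ be the space of continuous functions vanishing at infinity, which contains all functions when $\mathcal Y$ is finite. For $g$ in this space, the largest mean that an anticipator can produce is
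$$\bar g=\sup_{c\in\mathcal C^m,\ q\in\mathcal Q^m}\int g(c,y)\,P_{q_1}(dy_1)\cdots P_{q_m}(dy_m).$$
Fix functions $g_j\in C_0(\mathcal Z^{m_j})$, $j\ge1$, with $|g_j|\le1$, that include a dense subset of the unit ball for every window length.

The *window test* rejects in round $T$ if, for some $j\le T$ with $N=T-m_j+1\ge1$,
$$\frac1N\sum_{t=1}^N g_j(Z_t,\dots,Z_{t+m_j-1})>\bar g_j+m_j\sqrt{\frac2N\log\frac{j(j+1)N(N+1)}{\alpha}}.$$
It uses no knowledge of the user's utility or strategy, or of the law of the preferences. It has the following guarantees (proven in Appendix A.1).

**Theorem 1.** *Under every anticipator, the probability that the window test ever rejects is at most $\alpha$. If the record is stationary, ergodic and not explainable, the test rejects almost surely.*

## 4 Solving the detection problem

We now ask which learners have explainable records. In Sections 4.1–4.3, the true preferences $(q_t)_{t\in\mathbb Z}$ are stationary, ergodic and integrable, and the feedback is independent given them. A learner may use all of $Y_{<t}=(Y_s)_{s<t}$, including feedback from before the record starts.

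### 4.1 Stationary Preferences: The Detection Boundary

Define
$$\bar u_c=\mathbb E\,u(c,Y_0),\qquad U^{(k)}=\mathbb E\max_c\mathbb E[u(c,Y_0)\mid Y_{<-k}],\qquad U^*=U^{(0)}.$$
Thus $U^*$ is the optimal utility of a learner, and $U^{(k)}$ is the optimum when feedback arrives $k$ rounds late.

A law of $(c_t,Y_t)_{t\in\mathbb Z}$ is *causal* if, for every $t$, the posts $c_{\le t}$ are independent of $Y_{\ge t}$ given $Y_{<t}$. Let $\mathcal J$ be the set of stationary, causal, explainable laws under which $Y$ has its true law. Put
$$U_\circ=\sup_{\mu\in\mathcal J}\mathbb E_\mu\,u(c_0,Y_0).$$
This number is the boundary for all learners, stationary or not (proven in Appendix A.2).

**Theorem 2.** *In each of the three models:*

*(i) For every learner, the window test rejects almost surely on the event $\limsup_TU_T>U_\circ$.*

*(ii) Some learner has $U_T\to U_\circ$ almost surely and an explainable record. Every level-$\alpha$ test rejects her with probability at most $\alpha$.*

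Part (i) has content when $U_\circ<U^*$. The next result says exactly when this happens (proven in Appendix A.3).

**Theorem 3.** *Consider any of the three models. In the grouped model, assume that the true preferences lie in $(0,1)$. Then $U_\circ<U^*$ if and only if $U^{(k)}<U^*$ for some $k$.*

So whenever recent feedback has any value, all sufficiently good learners are exposed.

### 4.2 Regime-Switching Preferences

The boundary can be as low as the utility of the best fixed topic. In that case every lasting gain from feedback is exposed (proven in Appendix A.4).

**Theorem 4.** *Consider the grouped model with a single group. Suppose that the topics' preferences are independent Markov chains, each on $r$ distinct values in $(0,1)$, with invertible transition matrices whose entries are positive. If $n\ge2r$, then $U_\circ=\max_c\bar u_c$.*

The test itself does not assume that there are finitely many regimes.

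### 4.3 Gaussian Preferences

Consider the Gaussian model, and let $(q_t)$ be a Gaussian process. Let $\mathcal H_q$ be the closed linear span of the centered preferences, and define
$$\mathcal L_t=\{\ell\in\mathcal H_q:\ \mathbb E[\ell\mid Y]\text{ depends only on }Y_{<t}\}.$$
To interpret this space, imagine one posterior sample of the whole preference path, given all past and future feedback. Then $\mathcal L_t$ is the part of that sample which can already be generated in round $t$. The best hidden learner acts on exactly this part. The results of this subsection are proven in Appendix A.5.

**Theorem 5.** *Let $\ell_c$ be the orthogonal projection of $\mathbb E[u(c,Y_0)\mid Y_{<0}]-\bar u_c$ onto $\mathcal L_0$. Then*
$$U_\circ=\mathbb E\max_c\,(\bar u_c+\ell_c).$$

Now let the centered entries of $(q_t)$ be independent copies of one process with spectral density $S$. Integrals below are over the unit circle, with normalized measure. If $\int\log S>-\infty$, let $\phi$ and $b$ be the outer functions with
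$$|\phi|^2=S,\qquad |b|^2=\frac S{1+S},$$
and define
$$\sigma_j^2=\sum_{k\ge1}\Big|\int \bar z^{\,k}\,\phi\,\bar b^{\,j}\Big|^2,\qquad j=0,1,2.$$
If $\int\log S=-\infty$, put $\sigma_2=0$.

**Corollary 6.** *In this setting, with independent standard normal variables $N_c$,*
$$U_\circ=\mathbb E\max_c\big(\bar u_c+\|a\|_2\,\sigma_2N_c\big).$$
*If $S$ is not constant, then $U_\circ=\max_c\bar u_c$ if and only if $\int\log S=-\infty$.*

For example, under band-limited drift, every learner who beats the best fixed topic in the long run is exposed.

Finally, consider the two strategies of [1], adapted to drift. The user forms the posterior of $q_{t-1}$ given $Y_{<t}$. She then posts the best topic for its mode (*point estimates*) or for a fresh draw from it (*posterior sampling*).

**Corollary 7.** *Suppose in addition that the common process is AR(1) with coefficient $\rho\in(0,1)$, and that all $\bar u_c$ equal $\bar u$. Let $\bar u+G$ be the optimal utility of a user who knows $q_{t-1}$. Then, for some $\kappa\in(0,1)$,*
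$$U^*=\bar u+\kappa G,\qquad U_\circ=\bar u+\kappa^2G.$$
*Point estimates earn $U^*$, and posterior sampling earns exactly $U_\circ$.*

In this setting, a learner can match posterior sampling and stay hidden, but she cannot beat it. The hidden learner is the one from Theorem 5. We do not claim that posterior sampling itself is hidden.

### 4.4 Adversarial Preferences

We now drop stationarity. Learners start in round 1, and the horizon is $T$. Let $\mathcal P_V$ be the set of paths in $\mathcal Q$ with $\sum_{t<T}\|q_{t+1}-q_t\|_\infty\le V$. The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_cu(c,q_t)-u(c_t,q_t)\Big).$$
The following theorem is proven in Appendix A.6.

**Theorem 8.** *Consider the grouped model with $a_u=0$, and either public or private feedback. Fix $\alpha\in(0,1)$. There are positive constants $c_0,C_0,T_0$, depending only on $K,n,\alpha$, such that the following hold for $T\ge T_0$, $1\le V\le T^{2/3}$ and $R=V^{3/7}T^{5/7}$.*

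*(i) There are a level-$\alpha$ test and a distribution on $\mathcal P_V$ under which every learner satisfies*
$$\mathbb P(\mathrm{Reg}_T\le c_0R\text{ and the test does not reject})\le\alpha.$$

*(ii) Some learner has $\mathbb E\,\mathrm{Reg}_T\le C_0R\log^{5/4}T$ on every path in $\mathcal P_V$. On every path, her record is within total variation distance $\alpha$ of an explainable law.*

The test and the learner may depend on $T$ and $V$. The test is valid for anticipators with any amount of drift. It looks for negative correlation between like-minded followers after adjusting for the user's posts.

Expected regret $O(V^{1/3}T^{2/3})$ is attainable on $\mathcal P_V$ [13], and this is smaller than $R$ by a factor $(V^2T)^{1/21}$. By Markov's inequality, every strategy with that guarantee is rejected with probability at least $1-\alpha-o(1)$ under the distribution in (i).

## 5 Conclusions

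Reaction to feedback can be established from observational data without restricting the drift of preferences or the user's outside knowledge. For stationary ergodic preferences and public feedback, we identified the exact utility above which every learner is exposed. For adversarial drift, we identified the corresponding worst-case regret up to a logarithmic factor.

The results have limits. A rejection points to the user only if the feedback model is correct, and followers who react to one another's likes can violate it. The window test comes with no bound on its detection time. The test of Theorem 8 is simple and works in finite time, but its power is proved for one distribution of paths. The exact stationary boundary under private feedback remains open.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 9.** *A law of $(Z_t)$, indexed by $\mathbb N$ or $\mathbb Z$, is explainable if and only if $\mathbb E\,g(Z_t,\dots,Z_{t+m-1})\le\bar g$ for all $t$, $m$ and $g\in C_0(\mathcal Z^m)$.*

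*Proof.* Necessity follows by conditioning on posts and preferences.

For sufficiency, fix a window of length $m$. For $\theta=(c,q)\in\Theta=\mathcal C^m\times\mathcal Q^m$, let $P_\theta$ be the corresponding law on $\mathcal Z^m$. In the binary models, $\Theta$ is compact. In the Gaussian model, compactify it with one point $\infty$ and set $P_\infty=0$. In both cases $\theta\mapsto P_\theta(g)$ is continuous, with maximum $\bar g$.

The mixtures of the $P_\theta$ therefore form a convex, weak\* compact set of measures. By the Hahn–Banach theorem, the inequalities place the law of the window in this set. That law has mass one, so the mixture puts no weight on $\infty$.

Now take such mixtures for windows increasing to the whole index set. For each $t$, the resulting laws of $q_t$ are tight. In the Gaussian model, this holds because $q_t$ is $Y_t$ minus a standard normal vector. A diagonal subsequence converges on every finite window, and Kolmogorov's extension theorem gives a law of the whole sequence $(c_t,q_t)$. By continuity of $P_\theta(g)$, it is an explanation. ∎

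**Validity.** Condition on posts and preferences, and fix $j$ and $N$. Write $m=m_j$. The sum in the test has mean at most $N\bar g_j$. If $Y_i$ occurs in $k_i$ windows, changing it changes the sum by at most $2k_i$. Moreover, $\sum_ik_i^2\le m\sum_ik_i=Nm^2$.

By McDiarmid's inequality, the sum exceeds its mean by $x$ with probability at most $\exp(-x^2/(2Nm^2))$. Hence the pair $(j,N)$ causes a rejection with probability at most $\alpha/(j(j+1)N(N+1))$. These bounds sum to $\alpha$.

**Power.** Suppose the record is stationary, ergodic and not explainable. Lemma 9 and the density of the $g_j$ give some $j$ with $\mathbb Eg_j>\bar g_j$. The ergodic theorem then forces a rejection. ∎

### A.2 Proof of Theorem 2

**Preliminaries.** The process $Y$ is ergodic, because it is a stationary function of an ergodic process and an independent i.i.d. sequence. Fix a countable set $\mathcal D$ of bounded continuous functions, each of finitely many $Y_t$, that determines weak convergence and is dense in $L^1$ of the law of $Y$.

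Write $\hat h=\mathbb E[h\mid Y_{<0}]$. Let $\chi$ range over the indicators of the values of $(c_{-m},\dots,c_0)$, for all $m\ge0$. A stationary law $\mu$ with the correct feedback marginal is causal if and only if
$$\mathbb E_\mu[\chi\,(h-\hat h)]=0\quad\text{for all }\chi\text{ and all }h\in\mathcal D.\tag{1}$$
Indeed, (1) says that $\mathbb E_\mu[\chi\mid Y]=\mathbb E_\mu[\chi\mid Y_{<0}]$.

The laws with the correct feedback marginal form a weakly compact set. On this set, $\mu\mapsto\mathbb E_\mu[\chi H]$ is continuous for every $H\in L^1$, since it is a uniform limit of such maps with $H\in\mathcal D$. So (1) is a closed condition and the utility is continuous. Stationarity and the inequalities of Lemma 9 are also closed conditions. Finally, $\mathcal J$ contains the laws with a constant topic. Hence the supremum defining $U_\circ$ is attained.

**Part (i).** Fix a learner and put $c_t=1$ for $t\le0$. Let $\mu_T$ be the empirical law of the shifted sequences $(Z_{t+s})_{s\in\mathbb Z}$, for $1\le t\le T$. Let $\mathcal D'$ consist of the functions $h-\hat h$, for $h\in\mathcal D$, and $u(c,Y_0)$, for $c\in\mathcal C$. Almost surely, both of the following hold.

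(a) For all $H'\in\mathcal D$ and $H\in\mathcal D'$, we have $\mu_T(H')\to\mathbb EH'$ and $\mu_T(|H-H'|)\to\mathbb E|H-H'|$.

(b) For all $\chi$ and all $h\in\mathcal D$, we have $\mu_T(\chi(h-\hat h))\to0$.

Statement (a) is the ergodic theorem. For (b), let $h$ depend on $Y_{-m},\dots,Y_m$. The $t$-th summand is bounded and is determined by $(\omega,Y_{\le t+m})$. It has mean zero given $(\omega,Y_{<t})$. Along each residue class modulo $m+1$, the summands are therefore martingale differences, and their averages tend to zero.

Fix an outcome on which (a) and (b) hold and the test never rejects. By (a), the feedback marginals of $\mu_T$ converge to the law of $Y$, so the $\mu_T$ are tight. Choose a subsequence along which $U_T$ tends to its limit superior and $\mu_T$ tends to some $\mu$. This law is stationary.

Approximating $H\in\mathcal D'$ by elements of $\mathcal D$ and using (a) gives $\mu_T(\chi H)\to\mathbb E_\mu[\chi H]$ along the subsequence. By (b), $\mu$ is therefore causal, and also
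$$\limsup_TU_T=\mathbb E_\mu u(c_0,Y_0).$$
Since the test never rejects, $\mathbb E_\mu g_j\le\bar g_j$ for all $j$. Lemma 9 gives $\mu\in\mathcal J$, so $\limsup_TU_T\le U_\circ$.

**Part (ii).** Let $\mu\in\mathcal J$ attain $U_\circ$. The learner draws $c_t$ from its conditional law under $\mu$ given $(c_1,\dots,c_{t-1},Y_{<t})$. By causality, this is also its conditional law given $(c_1,\dots,c_{t-1},Y)$. Her record therefore has the law prescribed by $\mu$, which is explainable.

By the ergodic theorem, $U_T$ converges almost surely to a limit with mean $U_\circ$. By part (i) and Theorem 1, this limit exceeds $U_\circ$ with probability at most $\alpha$, for every $\alpha>0$. So it equals $U_\circ$ almost surely. ∎

### A.3 Proof of Theorem 3

Write $\hat u_c(Y_{<0})=\mathbb E[u(c,Y_0)\mid Y_{<0}]$. Under any $\mu\in\mathcal J$, causality gives $\mathbb Eu(c_0,Y_0)=\mathbb E\hat u_{c_0}\le U^*$.

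**Suppose that $U_\circ=U^*$.** Take a maximizer $\mu$ and an explanation $q'$. Then $c_0$ maximizes $\hat u_c$ almost surely. Fix $k\ge1$ and split $Y_{<0}$ into $Y^-=Y_{<-k}$ and $Y^w=(Y_{-k},\dots,Y_{-1})$. Equip $\mathcal Y^k$ with counting or Lebesgue measure. Let $B(Y^-)$ be the set of topics that maximize $\hat u_c(Y^-,y)$ for almost every $y\in\mathcal Y^k$.

Let $E$ be the event that $P_{q'_{-k}}\otimes\dots\otimes P_{q'_{-1}}$ has a positive density. This product is the law of $Y^w$ given $(c,q',Y^-)$. Hence $c_0\in B(Y^-)$ almost surely on $E$.

In the bounded and Gaussian models, $E$ is certain. In the grouped model, $E$ holds almost surely whenever every group is split on every topic throughout the window. That event has positive probability given $Y^-$, because the true preferences lie in $(0,1)$.

In all cases $\mathbb P(E\mid Y^-)>0$, so $B(Y^-)$ is almost surely nonempty. The true law of $Y^w$ given $Y^-$ has a density, so posting the least element of $B(Y^-)$ earns $U^*$. Therefore $U^{(k)}=U^*$.

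**Suppose that $U^{(k)}=U^*$ for all $k$.** Let $\mathcal T=\bigcap_k\sigma(Y_{<-k})$. By reverse martingale convergence, posting the least maximizer of $\mathbb E[u(c,Y_t)\mid\mathcal T]$ earns $U^*$. This rule is stationary and causal. By Kolmogorov's zero-one law, applied given $q$, its posts are almost surely functions of $q$. It is therefore explainable, and $U_\circ=U^*$. ∎

### A.4 Proof of Theorem 4

Take $\mu\in\mathcal J$ with explanation $q'$. Let $\chi$ indicate one value of $c_0$, and put $H=\mathbb E[\chi\mid Y]$. It suffices to show that $H$ is constant, since then $c_0$ is independent of $Y$.

Suppose that $H$ is a function of $Y_{\le t}$, as it is for $t=-1$. Fix a topic $c$, with values $p_1,\dots,p_r$ and transition matrix $\Gamma$. We show that $H$ does not depend on the row $Y_{tc}\in\{0,1\}^n$.

The law of $n$ conditionally i.i.d. bits determines the first $n$ moments of their parameter. Since $n\ge2r$, we get $\mathbb E\prod_i(q'_{tc}-p_i)^2=0$. So $q'_{tc}$ takes only the values $p_i$.

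Let $L_i(y)=p_i^{|y|}(1-p_i)^{n-|y|}$, and let $\mathcal V$ be the span of these functions. A nontrivial combination of them is a real exponential sum in $|y|$ with at most $r$ terms. It therefore vanishes for at most $r-1$ values of $|y|$. In particular, the $L_i$ are linearly independent.

Condition on all the other feedback $Y^\dagger$, and view $H$ as a function of $y=Y_{tc}$. The explanation shows that the function
$$y\mapsto\mathbb E[\chi\mathbf 1\{Y_{tc}=y\}\mid Y^\dagger]=H(y)\,\mathbb P(Y_{tc}=y\mid Y^\dagger)$$
belongs to $\mathcal V$. The forward–backward formula for the true chain gives
$$\mathbb P(Y_{tc}=y\mid Y^\dagger)\propto\sum_{i,j}\lambda_iL_i(y)\,\Gamma_{ij}\,L_j(Y_{t+1,c})\,\nu_j.$$
Here $\lambda_i>0$ depends on feedback before round $t$, and $\nu_j>0$ on feedback after round $t+1$.

Every value of $Y_{t+1,c}$ has positive conditional probability, and $H$ does not depend on it. Vary this value. Since the $L_j$ are linearly independent and $\Gamma$ is invertible, we obtain $HL_i\in\mathcal V$ for every $i$.

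Thus multiplication by $H$, and by any polynomial in $H$, preserves $\mathcal V$. If $H$ took two values, multiplying $L_1$ by the indicators of two level sets would give nonzero elements of $\mathcal V$ with disjoint supports. This would force $n+1\le2(r-1)$, which is false.

Applying this argument to each topic shows that $H$ is a function of $Y_{\le t-1}$. By induction, $H$ is measurable with respect to the remote past. The remote past is trivial, because $(q_t,Y_t)$ is a finite, irreducible, aperiodic Markov chain. ∎

### A.5 Proofs of Theorem 5 and Corollaries 6 and 7

**Proof of Theorem 5.** Let $\mathcal H_Y$ and $\mathcal H_Y^-$ be the closed spans of the centered entries of $Y$ and of $Y_{<0}$. Let $\Pi_q$ and $\Pi_Y$ be the projections onto $\mathcal H_q$ and $\mathcal H_Y$. By joint Gaussianity, they are conditional expectations. Put $\mathcal E=\mathcal H_Y\ominus\mathcal H_Y^-$.

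For $\ell\in\mathcal H_q$ and $e\in\mathcal E$, we have $\langle\ell,\Pi_qe\rangle=\langle\Pi_Y\ell,e\rangle$. This vanishes for all $e\in\mathcal E$ exactly when $\ell\in\mathcal L_0$. Hence
$$\overline{\Pi_q\mathcal E}=\mathcal H_q\ominus\mathcal L_0.\tag{2}$$

Take $\mu\in\mathcal J$ with explanation $q'$. On every finite window, the characteristic function of $Y$ is that of $q'$ times a nonvanishing Gaussian factor. So $(q',Y)$ has the same law as $(q,Y)$, and we may construct all the spaces above from $q'$.

Let $\chi=\mathbf 1\{c_0=c\}$. Causality gives $\mathbb E[\chi e]=0$ for $e\in\mathcal E$. The explanation gives $\mathbb E[\chi h]=\mathbb E[\chi\,\Pi_qh]$ for $h\in\mathcal H_Y$. By (2), $\chi$ is thus orthogonal to $\mathcal H_q\ominus\mathcal L_0$.

Put $h_c=\mathbb E[u(c,Y_0)\mid Y_{<0}]-\bar u_c$. Using these three facts in turn,
$$\mathbb E[\chi\,u(c,Y_0)]=\mathbb E[\chi(\bar u_c+h_c)]=\mathbb E[\chi(\bar u_c+\Pi_qh_c)]=\mathbb E[\chi(\bar u_c+\ell_c)].\tag{3}$$
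Summing over $c$ gives $U_\circ\le\mathbb E\max_c(\bar u_c+\ell_c)$.

For the reverse inequality, let $\ell_{tc}\in\mathcal L_t$ be the time shift of $\ell_c$. Let $c_t$ be the least maximizer of $\bar u_c+\ell_{tc}$. These posts are stationary functions of $q$, so their joint law with $Y$ is stationary and explainable.

For $s\le t$, write
$$\ell_{sc}=\Pi_Y\ell_{sc}+(\ell_{sc}-\Pi_Y\ell_{sc}).$$
The first term depends only on $Y_{<t}$, and the second terms are jointly independent of $Y$. So the law is causal and belongs to $\mathcal J$. By (3), it attains the bound. ∎

**Proof of Corollary 6.** Let $H^2$ be the Hardy space of the disc, and let $H^2_0=zH^2$. We use three classical facts [19].

- A nonzero $g\in H^2$ satisfies $\int\log|g|>-\infty$.
- An integrable $S\ge0$ with $\int\log S>-\infty$ is the squared modulus of an outer function in $H^2$.
- The polynomial multiples of an outer function are dense in $H^2$.

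A function $w\in L^2$ lies in $H^2_0$ exactly when $\int wg=0$ for all $g\in H^2$. So the third fact gives, for bounded outer $B$ and $w\in L^2$,
$$Bw\in H_0^2\iff w\in H_0^2.\tag{4}$$

By independence, all the spaces split over the entries $(c,v)$. Consider one centered entry, with preference $f_t$ and feedback $y_t$. It suffices to show that the projection of $h=\mathbb E[y_0\mid y_{<0}]$ onto $\mathcal L_0$ has norm $\sigma_2$.

Complexify the spaces. Identify $\mathcal H_q$ with $L^2(S)$ through $f_{-k}\mapsto z^k$, and $\mathcal H_Y$ with $L^2(1+S)$ through $y_{-k}\mapsto z^k$. Then $\Pi_Y$ multiplies by $S/(1+S)$. Also $\mathcal H_Y^-=H^2_0/\psi$, where $\psi$ is outer with $|\psi|^2=1+S$. Thus
$$w\in\mathcal L_0\iff g:=wS/\bar\psi\in H^2_0.$$

Suppose that $\int\log S=-\infty$. Since $|g|^2\le(|w|^2S)\,S$ and $|w|^2S$ is integrable, $\int\log|g|=-\infty$. So $g=0$, and $\mathcal L_0=\{0\}$.

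Otherwise $b=\phi/\psi$. The map $Jw=w\phi\bar b/b$ is unitary from $L^2(S)$ onto $L^2$, and $g=b\,Jw$. By (4), $J\mathcal L_0=H_0^2$. Since $h$ is also the projection of $f_0$ onto $\mathcal H_Y^-$, every $w\in\mathcal L_0$ satisfies
$$\langle w,h\rangle=\langle\Pi_Yw,f_0\rangle=\int\frac{wS^2}{1+S}=\int Jw\;\overline{\phi\,\bar b^{\,2}}.$$
Maximizing over unit vectors gives $\sigma_2$.

In this second case, $\sigma_2=0$ means that $z\bar\phi b^2\in H_0^2$. By (4), this forces $\bar\phi\in H^2$, so $\phi$ and $S$ are constant. Finally, $\sigma_2>0$ implies $U_\circ>\max_c\bar u_c$, since $K\ge2$ and $a\ne0$. ∎

**Proof of Corollary 7.** For $g\in H^2_0$, the element $g/\psi$ of $\mathcal H_Y^-$ has norm $\|g\|$. Its inner product with $f_0$ is $\int g\,\overline{\phi\bar b}$. Hence $\|h\|=\sigma_1$.

Let $\tau^2=\operatorname{Var}f_0$. Then $\phi=\tau\sqrt{1-\rho^2}/(1-\rho z)$ is a multiple of the reproducing kernel of $H^2$ at $\rho$, so
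$$\Big|\int\bar z^{\,k}\phi\,\bar b^{\,j}\Big|=\tau\sqrt{1-\rho^2}\;\rho^k\,|b(\rho)|^j.$$
Therefore $\sigma_j=\rho\tau\kappa^j$, where $\kappa=|b(\rho)|\in(0,1)$. Since $G=\rho\tau\|a\|_2\,\mathbb E\max_cN_c$, both formulas follow. Point estimates are optimal because $h=\rho\,\mathbb E[f_{-1}\mid y_{<0}]$.

A posterior sample $f'$ of $f_{-1}$ is jointly Gaussian with $f_0$. It has variance $\tau^2$, and $\operatorname{Cov}(f',f_0)=\sigma_1^2/\rho$. Thus $\mathbb E[f_0\mid f']=\rho\kappa^2f'$. Posterior sampling therefore gains $\rho\kappa^2\tau\|a\|_2\,\mathbb E\max_cN_c=\kappa^2G$ per round. ∎

### A.6 Proof of Theorem 8

Throughout, $M=\lceil V^{4/7}T^{2/7}\rceil$. Then $T^{2/7}\le M\le2T^{2/3}$, and
$$R\le M^{3/4}\sqrt T\le2R,\qquad TV/M\le R.$$

**Part (i).** Use $M$ blocks of $2h$ rounds, where $h=\lfloor T/(2M)\rfloor$. For large $T$, we have $h\ge T/(4M)$. Let $k\in\{1,K\}$ be the number of topics visible in each round.

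*The test.* Call a visible bit *aligned* after replacing it by its complement if its topic is not 1. Let $X_{tv}$ be the average of follower $v$'s $k$ aligned bits in round $t$. In block $i$, put
$$D_{iv}=\frac1{\sqrt h}\Big(\sum_{\text{first half}}X_{tv}-\sum_{\text{second half}}X_{tv}\Big),$$
and let $A_i$ be the fraction of first-half posts on topic 1.

Fix a permutation $\pi$ of the followers that preserves the groups and has no fixed point. With $\gamma=(11/\alpha)^{1/2}M^{-1/4}$, define
$$W=\sum_{i=1}^M\frac1n\sum_v(D_{iv}-\gamma A_i)(D_{i\pi(v)}-\gamma A_i).$$
The test rejects if $W\le-x$, where $x=\sqrt M/\alpha$.

*Validity.* Under an anticipator, condition on posts and preferences. The $A_i$ are then constants, and the $D_{iv}$ are independent with variance at most $1/2$. The two factors in each product have the same mean, say $d$. So the product has mean $d^2$ and variance at most $d^2+1/4$.

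The blocks are independent, and the variance of an average is at most the average of the variances. Hence $B:=\mathbb EW\ge0$ and $\operatorname{Var}W\le B+M/4$. By Chebyshev's inequality,
$$\mathbb P(W\le-x)\le\frac{B+M/4}{(B+x)^2}\le\frac1{4x}+\frac M{4x^2}\le\alpha.$$

*The preferences.* Let $L=11(24nk)^2/\alpha$ and $\beta=Lh/\sqrt M$. For large $T$, we have $1\le\beta\le h$ and $\gamma\le1$. Draw independent $p_i\sim\mathrm{Beta}(\beta,\beta)$. In block $i$, every follower has preference $p_i$ for topic 1 and $1-p_i$ for the other topics. Leftover rounds keep the last values. Given $p_i$, the aligned bits of block $i$ are i.i.d. Bernoulli$(p_i)$, whatever the learner posts.

Put $e_i=p_i-1/2$. Its variance $1/(8\beta+4)$ lies between $1/(12\beta)$ and $1/(8\beta)$. Its fourth moment is at most three times its squared variance. Hölder's inequality and symmetry give $\mathbb Ee_i^+\ge1/(12\sqrt\beta)$. By Chebyshev's inequality, except with probability $72/M$,
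$$\sum_ie_i^+\ge\frac M{24\sqrt\beta}.\tag{5}$$
The expected variation of the path is at most
$$\frac M{2\sqrt\beta}\le\frac{M^{7/4}}{\sqrt{LT}}\le\frac V2.$$
So the path lies in $\mathcal P_V$ with probability at least $1/2$.

*Power.* Let $\mathcal G_i$ be generated by $\omega$, the values $p_1,\dots,p_{i-1}$, and the record up to the middle of block $i$. Suppose that $s$ of the $N=nkh$ aligned first-half bits are ones. Then $\mathbb E[p_i\mid\mathcal G_i]=(\beta+s)/(2\beta+N)$, and so
$$s-N\,\mathbb E[p_i\mid\mathcal G_i]=2\beta\,\mathbb E[e_i\mid\mathcal G_i].$$
Put $\bar D_i=\frac1n\sum_vD_{iv}$ and $\zeta=2\beta/(nk\sqrt h)$. The identity shows that the variables $\xi_i=A_i(\bar D_i-\zeta e_i)$ are martingale differences. They satisfy $\mathbb E\xi_i^2\le\frac12+\zeta^2/(8\beta)\le1$.

The regret in the first halves of the blocks is $2h\sum_i(e_i^+-A_ie_i)$. Take $c_0=1/(48\sqrt L)$, so that $c_0R\le Mh/(24\sqrt\beta)$. If (5) holds and $\mathrm{Reg}_T\le c_0R$, then
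$$\zeta\sum_iA_ie_i\ge\frac{\zeta M}{48\sqrt\beta}=M\gamma.$$
Let $F_i=\frac1n\sum_vD_{iv}D_{i\pi(v)}$. Expanding $W$ on this event gives
$$W=\sum_i\big(F_i-2\gamma A_i\bar D_i+\gamma^2A_i^2\big)\le-M\gamma^2+\Big|\sum_iF_i\Big|+2\Big|\sum_i\xi_i\Big|.$$

The $F_i$ are independent and centered, with variance at most $1/4$. So the last two terms have total mean at most $\frac52\sqrt M$, and their sum exceeds $10x$ with probability at most $\alpha/4$.

Since $M\gamma^2=11x$, the event in (i) has probability at most $\alpha/4+72/M\le\alpha/2$ for large $T$. Conditioning the path on $\mathcal P_V$ at most doubles this probability.

**Part (ii).** Replace each weight $a_v$ by its average over the group of $v$. This leaves $u(c,q)$ unchanged on $\mathcal Q$. Below, $C$ denotes constants that depend only on $K$.

*The learner.* Split the horizon into at most $M$ blocks of length at most $h=\lceil T/M\rceil$. Let $J=M(K+\log_2T)$, and fix $\varepsilon\in(0,1)$. Each block starts with all topics active and $m=1$.

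In a *phase*, the learner posts each active topic $m$ times and records its total utility $S_c$. She sets $\eta=\varepsilon J^{-1/4}m^{-1/2}$ and draws one outcome, with probabilities proportional to the following weights.

- The outcome "continue" has weight $T^4$. If it is drawn, she doubles $m$.
- Each ordered pair $(c,c')$ of distinct active topics has weight $e^{\eta(S_{c'}-S_c)}$. If it is drawn, she deactivates $c$ and keeps $m$.

A phase cut short by the end of a block has no draw. There are at most $\min(J,T)$ draws in total.

*Regret.* Let $s_c$ be the sum of $u(c,q_t)$ over the phase's posts on $c$. Except with probability $C/T$, two properties hold at every draw. First, by Hoeffding's inequality, $|S_c-s_c|\le\sqrt m\log T$ for all active $c$. Second, the drawn outcome has weight at least $T^{-2}$ times the largest weight.

Assume both. Since $\eta\sqrt m\le1$, drawing $(c,c')$ implies $s_{c'}\ge s_c$. Drawing "continue" implies $s_{c'}-s_c\le8\eta^{-1}\log T$ for all active pairs.

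Let $V_i$ be the variation within block $i$, and value each topic by its expected utility at the start of the block. Each deactivation lowers the best active value by at most $2V_i$. So after "continue" is drawn with parameters $m$ and $\eta$, the regret per round in the rest of the block is at most
$$\frac{8\log T}{\eta m}+(2K+2)V_i.$$
The phases with parameter $2m$ last at most $2K^2m$ rounds in total, and those with parameter 1 last at most $K^2$ rounds. Summing over the powers of two $m\le h$ and over the blocks,
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\varepsilon^{-1}MJ^{1/4}\sqrt h\,\log T+hV\big)\le C\varepsilon^{-1}R\log^{5/4}T.$$

*Concealment.* Condition on the sequence of outcomes, which determines all posts. Different draws use disjoint sets of feedback bits. These sets are therefore conditionally independent, and the unused bits keep their original law. The law of the bits of a phase is reweighted by $p(S)$, the probability of its outcome given $S=(S_c)$.

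The function $\log p$ is an affine function minus a log-sum-exp. It is concave, its partial derivatives are at most $2\eta$ in absolute value, and its Hessian has norm at most $2\eta^2$. Expanding at $s=(s_c)$,
$$\log p(S)=\text{const}+\lambda^\top S-\Phi,\qquad\|\lambda\|_\infty\le2\eta,\qquad0\le\Phi\le\eta^2\|S-s\|_2^2.$$

Reweighting by $e^{\lambda^\top S}$ alone adds $\lambda_ca_v$ to the log-odds of each bit of follower $v$ on topic $c$. The result is a product law $P'$ whose preferences still agree within groups. Under $P'$, each $S_c$ is a sum of $m$ independent variables in $[0,1]$, with mean within $m\eta/2\le\sqrt m$ of $s_c$. Hence
$$\mathbb E'\Phi^2\le C\eta^4m^2=C\varepsilon^4/J.$$

The true conditional law has density $e^{-\Phi}/\mathbb E'e^{-\Phi}$ with respect to $P'$. Its Kullback–Leibler divergence from $P'$ is at most the chi-square divergence,
$$\frac{\operatorname{Var}'(e^{-\Phi})}{(\mathbb E'e^{-\Phi})^2}\le e^{2\mathbb E'\Phi}\,\mathbb E'\Phi^2\le\frac{C\varepsilon^4}J.$$

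Now define an anticipator. She draws the sequence of outcomes from its true marginal law and posts accordingly. The bits of each completed phase are drawn from $P'$, and all other bits from their original laws. Summing over the at most $J$ draws, the divergence of the learner's record from hers is at most $C\varepsilon^4$. By Pinsker's inequality, the total variation distance is at most $\alpha$ once $\varepsilon$ is small enough in terms of $K$ and $\alpha$. ∎
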